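\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathcal{M}}
\newcommand\G{\mathcal{G}}
\newcommand\Leb{\mathcal{L}^d}
\newcommand\hM{\widehat{\mathcal{M}}}
\newcommand\res{\mathbin{\llcorner}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Vol}{Vol}

\title[Manifold fitting under a mean curvature bound]{Manifold fitting under a mean curvature bound: the critical exponent $d/(d-1)$}
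\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Manifold fitting recovers a $d$-dimensional submanifold $\M\subset\R^D$ from samples corrupted by Gaussian noise of level $\sigma$. When the reach is bounded below, polynomially many samples give an error $O(\sigma^2)$, whose leading term Li and Yao traced to the mean curvature vector. We determine what accuracy the mean curvature guarantees on its own. Let $2\le d<D$, and assume only that the mean curvature and the volume of $\M$ are bounded. The reach may vanish and $\M$ may be singular. We construct an explicit estimator which, from $\sigma^{-O(1)}$ samples, has Hausdorff error
\[
O\big(\sigma^{d/(d-1)}\log^8(1/\sigma)\big)
\]
in a neighborhood of noise size around all but a vanishing fraction of the points of $\M$, uniformly over the class. Conversely, for each $\gamma>d/(d-1)$ there are curvature and volume bounds under which no estimator reaches accuracy $\sigma^\gamma$ from polynomially many samples, even for smooth embedded hypersurfaces. Thus bounded mean curvature guarantees second-order accuracy, up to logarithms, for surfaces, and fails to do so in every higher dimension.
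\end{abstract}

\maketitle

\section{Introduction}

The manifold hypothesis models high-dimensional data as noisy observations of a low-dimensional submanifold $\M$, and manifold fitting asks for $\M$ itself. Its guarantees usually assume a lower bound on the reach, which bounds every principal curvature and keeps different parts of $\M$ apart. Yet the bias that one computes involves much less. Li and Yao \cite{LY} expanded the score of the noisy density and found that the second-order bias of denoising is a multiple of the mean curvature vector. They concluded that the accuracy of manifold fitting is governed by the mean curvature, and singled out minimal submanifolds as the favorable case.

Their remainder terms, however, depend on the reach, and a minimal submanifold can have arbitrarily small reach. This leaves a basic question. \emph{If only the mean curvature is controlled, how accurately can a manifold be fitted?} We show that the answer is $\sigma^{d/(d-1)}$, where $\sigma$ is the noise level and $d$ is the dimension.

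\subsection{Geometric intuition}
A mean curvature bound permits two parallel sheets at distance $s$ to be joined by catenoidal necks of size $s$. Each neck pulls the sheets together with a force of order $s^{d-1}$. A piece of sheet of diameter $\sigma$ with bounded mean curvature can resist a force of order $\sigma^d$. Hence every window of noise size can contain a neck precisely when
\[
s^{d-1}\lesssim\sigma^d .
\]
At resolutions coarser than $\sigma^{d/(d-1)}$, a typical window should therefore contain only a bounded number of flat sheets. These are determined by finitely many local moments, which can be estimated from polynomially many samples. At finer resolutions the necks spread a little mass over a continuum of heights. Bending them slightly changes any finite number of moments, and this can conceal a displacement of the neighboring sheets.

\subsection{Current manifold fitting methods}
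Under a reach bound and Gaussian noise, the error $O(\sigma)$ of \cite{FIKLN} was improved to $O(\sigma^2)$ in \cite{FILN}. Density ridges \cite{GPVW14} and two-stage local averaging \cite{YSLY} give $O(\sigma^2\log(1/\sigma))$. Following \cite{LY}, Qiao and Yao \cite{QY} obtained $O(\sigma^2)$ from about $\sigma^{-d-2}\log(1/\sigma)$ samples, with a matching minimax bound at that sample size. Their leading bias is again the mean curvature. For fixed $\sigma$ the rates are logarithmic in the sample size \cite{GPVW12,FILN23}. This is why we ask what can be done with a number of samples polynomial in $1/\sigma$.

Crossing manifolds have been treated, for example, in \cite{ALZ,AB}, with a bound on the full second fundamental form of each piece. We know of no earlier rate under Gaussian noise that assumes only a bound on its trace.

On the geometric side, Menne \cite{Menne} proved that an integral varifold of locally bounded first variation is covered, up to a null set, by countably many $C^2$ submanifolds. For stationary varifolds, smooth rectifiability is proved in \cite{BDF} and almost-everywhere regularity in the preprint \cite{OAI}. These conclusions concern one varifold at a time. A minimax theorem needs control at a prescribed scale, uniformly over the class.

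\subsection{Main results}
Fix $2\le d<D$. Let $H$ be the trace of the second fundamental form, which is $d$ times the vector denoted by $H$ in \cite{LY}. Let $\G(\kappa,V)$ be the class of nonzero integral $d$-varifolds $\M$ in $\R^D$, supported in the closed unit ball, with
\[
|H|\le\kappa,\qquad \Vol(\M)\le V.
\]
It contains all closed immersed $C^2$ submanifolds with these bounds; see Section \ref{sec:varifolds}. We observe $N$ independent copies $y_1,\dots,y_N$ of
\begin{equation}\label{eq:model}
Y=X+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_D),
\end{equation}
where $\sigma$ is known and $\xi$ is independent of $X$. The density of $X$ with respect to the normalized volume of $\M$ lies in $[\varrho^{-1},\varrho]$ for a fixed $\varrho\ge1$. It need not be continuous.

The error is measured by the Hausdorff distance in a window,
\[
\dist_{z,R}(A_1,A_2)=\max\Big\{\sup_{A_1\cap B(z,R)}d(\cdot,A_2),\ \sup_{A_2\cap B(z,R)}d(\cdot,A_1)\Big\}.
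\]
The window is centered at a new point $X$, independent of the sample. Remark \ref{rem:scherk} explains why a small exceptional set must be allowed.

To define the estimator, let $\omega_d$ be the volume of the unit $d$-ball and put
\begin{equation}\label{eq:param}
\begin{gathered}
Q=\lceil e^\kappa V/\omega_d\rceil,\qquad m=2^Q-1,\\
L=\log(1/\sigma),\qquad R=\sigma L,\qquad a=\sigma^{d/(d-1)}L^6 .
\end{gathered}
\end{equation}
Let $\zeta\sim\mathcal N(0,I_D)$. For a polynomial $f$ on $\R^D$, let $f^\sharp$ be the polynomial of the same degree determined by the triangular linear system
\begin{equation}\label{eq:sharp}
2^{-D/2}\,\bE f^\sharp\big(t/2+\zeta/\sqrt2\big)=\bE f\big(t+a\zeta/\sigma\big),\qquad t\in\R^D .
\end{equation}
For $p$ in the space $\mathcal P_m$ of polynomials of degree at most $m$, form the kernel average
\[
\widehat\Phi_z(p)=\frac1N\sum_{j=1}^N(p^2)^\sharp\Big(\frac{y_j-z}{\sigma}\Big)e^{-|y_j-z|^2/(2\sigma^2)} .
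\]
The estimator is the closed set
\begin{equation}\label{eq:estimator}
\hM=\big\{z:\ \widehat\Phi_z(p)\ge\sigma^dL^{-1}p(0)^2\ \text{ for all }p\in\mathcal P_m\big\}.
\end{equation}
Deciding whether $z\in\hM$ amounts to testing whether one matrix is positive semidefinite.

\begin{thm}\label{thm:upper}
Let $N\ge\sigma^{-(2d+4m+3)}$. With probability tending to one as $\sigma\to0$, uniformly over $\M\in\G(\kappa,V)$ and the sampling density,
\[
\M\cap B(X,R)\subset\hM\qquad\text{and}\qquad
\dist_{X,R}(\hM,\M)\le2\,\sigma^{d/(d-1)}L^8 .
\]
In particular, if $F(Y)$ is a nearest point of $\hM$ to $Y=X+\xi$, then with probability tending to one, $|F(Y)-X|\le2|\xi|$ and $d(F(Y),\M)\le2\sigma^{d/(d-1)}L^8$.
\end{thm}

\begin{thm}\label{thm:lower}
For every $\gamma>d/(d-1)$ there are $\kappa=\kappa(d)$ and $V=V(d,\gamma)$ with the following property. For every $B>0$, all sufficiently small $\sigma$ and all $N\le\sigma^{-B}$,
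\[
\inf_{\widetilde\M}\ \sup_{\M\in\G(\kappa,V)}\bP\big(\dist_{X,\sigma}(\widetilde\M,\M)>\sigma^\gamma\big)\ge\frac18,
\]
where the infimum is over all estimators with values in the closed subsets of $\R^D$. This holds already for uniform sampling on smooth closed embedded hypersurfaces of $\R^{d+1}\subset\R^D$, not necessarily connected.
\end{thm}

\begin{rem}
(1) The two theorems show that $d/(d-1)$ is the supremum of the exponents attainable, with polynomially many samples, on every class $\G(\kappa,V)$.

(2) The order of the quantifiers in Theorem \ref{thm:lower} matters: $V$ does not depend on $B$. One fixed class defeats every polynomial sample size.
\end{rem}

\subsection{Main contribution}

\textbf{Fitting without reach.} For surfaces, Theorem \ref{thm:upper} recovers the accuracy $\sigma^2$ at typical points, up to logarithms, with no assumption on principal curvatures, topology or separation. In every dimension it improves on the noise level by a power of $\sigma$.

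\textbf{A dimension-dependent barrier.} For $d\ge3$, second-order accuracy is impossible under a mean curvature bound alone. Two sheets joined by many catenoidal necks go back to Brakke \cite[\S6.1]{Brakke}, and moment matching is a standard method for Gaussian mixtures \cite{WY}. The new step is to use the necks to match arbitrarily many moments with a fixed number of sheets.

\textbf{An explicit estimator.} Local averaging merges sheets that are much closer than $\sigma$. The set \eqref{eq:estimator} separates them by using higher moments. It is a superlevel set of a local, partly deconvolved Christoffel function. The use of Christoffel functions for singular supports comes from \cite{PPL}, and the removal of Gaussian noise from moments is classical \cite{WY}.

\subsection{Organization}
Section 2 collects preliminaries. Section 3 describes $\M$ in a typical window, and Section 4 analyzes the estimator there. Section 5 gives the pairs of manifolds behind the lower bound. Section 6 concludes, and Section 7 contains the proofs.

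\section{Preliminaries}

\subsection{Notations}
Let $k=D-d$. Once orthonormal coordinates are chosen, we write $z=(x,y)\in\R^d\times\R^k$. Open balls are denoted by $B(z,r)$, with a subscript for the dimension when needed. We write $\Leb$ for Lebesgue measure, $f_\#\mu$ for an image measure, $\mu\res E$ for a restriction, and $|\mu|$ for the total variation measure. For $g:\R^d\to\R^k$, let $[g]$ be the image of $\Leb$ under $x\mapsto(x,g(x))$. The norm $\|p\|$ of a polynomial is the Euclidean norm of its coefficients. Constants $c,C$ depend only on $d,D,\kappa,V,\varrho$ unless stated otherwise.

\subsection{Varifolds with bounded mean curvature}\label{sec:varifolds}
An integral $d$-varifold is a Radon measure $\mu$ equal to $d$-dimensional Hausdorff measure on a rectifiable set, weighted by a positive integer multiplicity. We write $\M$ for the varifold and for its support, and $\Vol(\M)=\mu(\R^D)$. Let $P$ be the projection onto the tangent plane. The condition $|H|\le\kappa$ means that there is a vector field $H$, bounded by $\kappa$, with
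\begin{equation}\label{eq:firstvar}
\int\operatorname{tr}(P\,DW)\,d\mu=-\int H\cdot W\,d\mu,\qquad W\in C^1_c(\R^D,\R^D).
\end{equation}
Put $\nabla f=P\,Df$ and $\Delta_\M f=\operatorname{tr}(P\,D^2f)+H\cdot Df$. These operators obey the usual chain and product rules. By \eqref{eq:firstvar},
\begin{equation}\label{eq:green}
\int f\,\Delta_\M\phi\,d\mu=\int\phi\,\Delta_\M f\,d\mu
\end{equation}
for $C^2$ functions $f,\phi$ whose supports meet $\M$ in a common compact set.

We use three classical results \cite{Allard,MS,Simon}. The first is the weighted monotonicity identity \cite[\S\S17--18]{Simon}. For $\chi\in C^1(\R^D)$,
\begin{multline}\label{eq:mono}
\frac1{r^d}\int_{B(z,r)}\chi\,d\mu-\omega_d\Theta(z)\chi(z)
=\int_{B(z,r)}\chi\,\frac{|(I-P)(z'-z)|^2}{|z'-z|^{d+2}}\,d\mu(z')\\
+\int_0^r\frac1{\rho^{d+1}}\int_{B(z,\rho)}(z'-z)\cdot(\nabla\chi+\chi H)\,d\mu(z')\,d\rho ,
\end{multline}
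where the density $\Theta$ is at least $1$ on $\M$ and vanishes elsewhere. In particular $e^{\kappa r}r^{-d}\mu(B(z,r))$ is nondecreasing. On $\G(\kappa,V)$ this gives
\begin{equation}\label{eq:ahlfors}
\begin{aligned}
\mu(B(z,r))&\le Q\,\omega_dr^d&&\text{for all }z\in\R^D,\ r>0,\\
\mu(B(z,r))&\ge e^{-\kappa}\omega_dr^d&&\text{for }z\in\M,\ r\le1 .
\end{aligned}
\end{equation}
The second is the Sobolev inequality
\begin{equation}\label{eq:sobolev}
\|f\|_{L^{d/(d-1)}(\mu)}\le C\int(|\nabla f|+|H||f|)\,d\mu,\qquad f\in C_c^1(\R^D).
\end{equation}
The third is Allard's compactness theorem: every sequence in $\G(\kappa,V)$ has a subsequence converging as varifolds, that is, weakly in the pair $(z,P)$, to an integral varifold.

The following lemma makes the force balance of Section 1.1 precise.

\begin{lem}\label{lem:energy}
Let $\M\in\G(\kappa,V)$ and $w=y-g(x)$, where $|Dg|\le1$ and $\Lip Dg\le K$. Then for all $b>0$,
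\[
\int_{\{|w|\le2b\}}|\nabla w|^2\,d\mu\le C(1+K)\,b .
\]
\end{lem}

\subsection{Probability preliminaries}
The lower bound uses the following form of Le Cam's two-point method.

\begin{lem}\label{lem:twopoint}
Fix $\gamma>1$, $\eta>0$, $B>0$ and an integer $n$ with $\eta(n+1)>B$. Suppose that for all small $\sigma$ there are $\M_0,\M_1\in\G(\kappa,V)$, with volume measures $\mu_0,\mu_1$, such that:
\begin{enumerate}
\item[(i)] $\mu_0-\mu_1$ is concentrated on disjoint Borel sets of diameter $O(\sigma^{1+\eta})$, and on each of them it integrates every polynomial of degree at most $n$ to zero;
\item[(ii)] uniform points $X_0\in\M_0$ and $X_1\in\M_1$ can be coupled so that, with probability at least $0.3$, both $|X_0-X_1|\le\sigma/2$ and $d(X_0,\M_1)>2\sigma^\gamma$.
\end{enumerate}
Then for small $\sigma$ and $N\le\sigma^{-B}$, every estimator $\widetilde\M$ satisfies $\dist_{X_i,\sigma}(\widetilde\M,\M_i)>\sigma^\gamma$ with probability at least $1/8$ under $\M_i$, for $i=0$ or for $i=1$.
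\end{lem}

\section{Geometry at the scale of the noise}

\subsection{Approximation by graphs}
We first need a version of Menne's theorem \cite{Menne} that is uniform over the class.

\begin{thm}\label{thm:graphs}
For every $\eps>0$ there is $K=K(\eps,d,D,\kappa,V)$ such that the following holds for every $\M\in\G(\kappa,V)$. There are at most $K$ disjoint balls $B_i=B(z_i,r_i)$ with $r_i\le1$, and for each of them a choice of orthonormal coordinates and at most $Q$ maps $g_{ij}:\R^d\to\R^k$, such that $|Dg_{ij}|\le1$, $\Lip Dg_{ij}\le K$, and
\[
\mu\Big(\R^D\setminus\bigcup_iB(z_i,r_i-1/K)\Big)\le\eps,\qquad
\sum_i\Big|\mu-\sum_j[g_{ij}]\Big|(B_i)\le\eps .
\]
\end{thm}

The proof is an induction on the number of sheets. It follows a cluster of sheets down the scales until it splits, and compares it with one graph glued from harmonic polynomials. This gluing is modeled on Almgren's center manifold, as presented in \cite{DS}.

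\subsection{Typical windows}
The error set in Theorem \ref{thm:graphs} is small in measure, but it may meet every window of size $\sigma$. The next theorem shows that in most windows it stays within distance $a$ of the graphs. Recall the parameters \eqref{eq:param}.

\begin{definition}\label{def:regular}
A point $z_0\in\M$ is \emph{$\sigma$-regular} if there are orthonormal coordinates, with $z_0=(x_0,y_0)$, and maps $g_1,\dots,g_q:\R^d\to\R^k$, where $1\le q\le Q$, $|Dg_j|\le1$ and $\Lip Dg_j\le L$, such that the following hold with $w_j=y-g_j(x)$.
\begin{enumerate}
\item[(R1)] For $f=g_i-g_j$ and $x,x'\in B_d(x_0,4R)$, $\ |f(x')-f(x)|\le\frac18(|f(x)|+a)$.
\item[(R2)] Every $z\in\M\cap B(z_0,3R)$ satisfies $\min_j|w_j(z)|\le a$.
\item[(R3)] Every point of $B(z_0,3R)$ on the graph of some $g_j$ is within distance $C_0a$ of $\M$.
\end{enumerate}
\end{definition}

\begin{thm}\label{thm:regular}
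There is $C_0=C_0(d,D,\kappa,V)$ such that, as $\sigma\to0$, the points that are not $\sigma$-regular lie in a set of $\mu$-measure $o(1)$, uniformly over $\M\in\G(\kappa,V)$.
\end{thm}

Height bounds derived from monotonicity are classical; compare \cite[Theorem 3.9]{BDF}. The exponent $d/(d-1)$ comes from combining that method with Lemma \ref{lem:energy}.

\section{Local kernel estimator}

\subsection{Population-level estimator}
Completing the square shows that
\[
\bE\big[f^\sharp(t+\zeta)e^{-|t+\zeta|^2/2}\big]=2^{-D/2}e^{-|t|^2/4}\,\bE f^\sharp\big(t/2+\zeta/\sqrt2\big).
\]
Hence, by \eqref{eq:sharp}, with $\zeta$ independent of $X$,
\[
\Phi_z(p):=\bE\,\widehat\Phi_z(p)=\bE\Big[p\Big(\frac{X+a\zeta-z}{\sigma}\Big)^2e^{-|X-z|^2/(4\sigma^2)}\Big].
\]
Thus the correction $\sharp$ lowers the noise level inside the polynomial from $\sigma$ to $a$.

\begin{thm}\label{thm:population}
Let $\sigma$ be sufficiently small, let $z_0$ be $\sigma$-regular, and let $z\in B(z_0,R)$.
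\begin{enumerate}
\item If $z\in\M$, then $\Phi_z(p)\ge c\,\sigma^d\big(p(0)^2+\sigma^{2m}\|p\|^2\big)$ for all $p\in\mathcal P_m$.
\item If $d(z,\M)>2aL^2$, there is $p\in\mathcal P_m$ with $p(0)=1$, $\|p\|\le C\sigma^{-m}$ and $\Phi_z(p)\le C\sigma^dL^{-2}$.
\end{enumerate}
\end{thm}

\subsection{Sample-level approximation}

\begin{lem}\label{lem:sample}
If $N\ge\sigma^{-(2d+4m+3)}$ and $\sigma$ is sufficiently small, then with probability at least $1-Ce^{-c/\sigma}$,
\[
|\widehat\Phi_z(p)-\Phi_z(p)|\le\sigma^{d+2m+1}\|p\|^2\qquad\text{for all }|z|\le2,\ p\in\mathcal P_m .
\]
\end{lem}

\section{Indistinguishable manifolds}

\begin{thm}\label{thm:pairs}
Let $\gamma>d/(d-1)$. There are $\kappa=\kappa(d)$, $V=V(d,\gamma)$ and $\eta=\eta(d,\gamma)>0$ such that, for every integer $n\ge1$ and all sufficiently small $\sigma$, some pair of smooth closed embedded hypersurfaces $\M_0,\M_1\subset\R^{d+1}$ in $\G(\kappa,V)$ satisfies (i) and (ii) of Lemma \ref{lem:twopoint}.
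\end{thm}

For $d\ge3$ the construction uses $q+2$ sheets, $q\ge8$, and applies whenever $\gamma>\frac{d}{d-1}(1+\frac4q)$. For instance, $15$ sheets rule out second-order accuracy in dimension three.

\begin{rem}\label{rem:scherk}
In the global Hausdorff distance, no exponent above $1$ is attainable on all the classes, at least for $D\ge2d+2$. Embed the flat torus $(\R/2\pi\mathbb Z)^{d+1}$ as a product of circles, scaled to lie in the unit ball. Start from the union of $\{\theta_1=0\}$ and $\{\theta_2=0\}$. Replace its part in $|\theta_1|,|\theta_2|\le1$ by Scherk's minimal surface
\[
\sinh n\theta_1\,\sinh n\theta_2=\sin n\theta_3,\qquad n=\lceil\sigma^{-1-\eta}\rceil,
\]
and cut off the four wings where they are exponentially close to flat. Mean curvature and volume are bounded independently of $n$. Let $p_t$ be the density of $Y$ after the shift $\theta_3\mapsto\theta_3+t$. The map $t\mapsto p_t\in L^1$ has period $2\pi/n$ and $j$-th derivative $O(\sigma^{-j})$. Its oscillation is therefore $O((n\sigma)^{-j})$ for every $j$. So polynomially many samples cannot distinguish $t=0$ from $t=\pi/n$, although these manifolds are at Hausdorff distance at least $c/n$.
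\end{rem}

\section{Conclusion}
Bounds on mean curvature and volume suffice for manifold fitting below the noise level, and the exponent they guarantee is exactly $d/(d-1)$. For surfaces this supports the view of \cite{LY} that second-order accuracy is driven by the mean curvature. In higher dimensions, second-order accuracy requires further geometric control.

Several questions remain open. For $d\ge3$ we have not determined the best exponent for each fixed $(\kappa,V)$, only its infimum over these parameters. The power of $1/\sigma$ in the sample size is large and is not claimed to be optimal. Theorem \ref{thm:graphs} is proved by compactness, so we obtain no rate for the exceptional fraction. Finally, the output $\hM$ is a thin closed set rather than a manifold.

\section{Proofs}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Suppose first that $g$ is smooth. Then $|\Delta_\M w|\le C(1+K)$. Apply \eqref{eq:green} to $\phi=1$ and $f=\sum_\alpha(b^2+w_\alpha^2)^{1/2}$, where the $w_\alpha$ are the components of $w$. The chain rule gives
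\[
\sum_\alpha\int\frac{b^2\,|\nabla w_\alpha|^2}{(b^2+w_\alpha^2)^{3/2}}\,d\mu\le C(1+K).
\]
This inequality passes to general $g$ by mollification, and it implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twopoint}]
Let $\phi_\sigma$ be the density of $\xi$. The derivatives of order $n+1$ of $z\mapsto\phi_\sigma(\cdot-z)\in L^1$ are $O(\sigma^{-n-1})$. Taylor expansion on each set in (i) gives
\[
\|(\mu_0-\mu_1)*\phi_\sigma\|_{L^1}=O(\sigma^{\eta(n+1)}).
\]
The two volumes are equal by (i) and bounded below by \eqref{eq:ahlfors}. So the two samples can be coupled, independently of $(X_0,X_1)$, to coincide with probability $1-o(1)$.

On the event in (ii), no closed set has error at most $\sigma^\gamma$ for both manifolds. Indeed, such a set would contain a point within $\sigma^\gamma$ of $X_0$. That point lies in $B(X_1,\sigma)$ and is farther than $\sigma^\gamma$ from $\M_1$. The two failure probabilities therefore add up to at least $0.3-o(1)$.
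\end{proof}

\subsection{Flat sequences}
This subsection proves the local statement behind Theorem \ref{thm:graphs}. Consider integral varifolds $\mu_n$ with $|H|\le\kappa_n$ that satisfy the upper bound in \eqref{eq:ahlfors}, together with height functions
\[
u_n=\frac{y-A_n(x)}{\delta_n},\qquad A_n:\R^d\to\R^k\text{ affine},\quad\delta_n>0 .
\]
We call $(\mu_n,u_n)$ \emph{flat} if $\delta_n\to0$, $DA_n\to0$, $\kappa_n/\delta_n\to0$, and
\[
\int_{\{|x|<\Lambda,\ |u_n|<\Lambda\}}|\nabla u_n|^2\,d\mu_n\to0\qquad\text{for every }\Lambda .
\]
Put $\nu_n=(x,u_n)_\#\mu_n$. If $P_0$ is the projection onto $\R^d\times\{0\}$, then
\begin{equation}\label{eq:tilt}
|P-P_0|\le C|\nabla y|\le C(\delta_n|\nabla u_n|+|DA_n|).
\end{equation}

\begin{lem}\label{lem:limit}
Every flat sequence has a subsequence along which $\nu_n\to\sum_{j=1}^q[\beta_j]$ weakly, where $0\le q\le Q$ and the $\beta_j\in\R^k$ are constants. Moreover, if $E\subset\R^k$ is a ball whose boundary contains no $\beta_j$, then $x_\#(\mu_n\res\{u_n\in E\})$ converges in total variation on bounded sets.
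\end{lem}

\begin{proof}
The $\nu_n$ are locally bounded, so we may assume that they converge weakly. Take $0\le\chi\in C_c^1(\R^k)$ and put $\lambda_n=x_\#(\chi(u_n)\mu_n)$. Test \eqref{eq:firstvar} with $\phi(x)\chi(u_n)e_i$ for $i\le d$, and use \eqref{eq:tilt}. This gives $D\lambda_n=\dv S_n+b_n$, where the measures $S_n,b_n$ tend to zero in total variation on bounded sets. Hence $\lambda_n$ tends weakly to $c_\chi\Leb$ for a constant $c_\chi$, and $\nu_n\to\Leb\otimes\mathfrak m$ for some measure $\mathfrak m$.

The convergence of $\lambda_n$ is in total variation on bounded sets. This is Allard's strong constancy lemma \cite{Allard86}, and we recall the argument. For a cutoff $\phi\ge0$, the measure $f_n=\phi\,(\lambda_n-c_\chi\Leb)$ satisfies $Df_n=\dv S_n'+b_n'$. Here $S_n'\to0$ in total variation, $b_n'$ is bounded and tends weakly to zero, and all supports lie in a fixed ball. Mollify at a scale so small that the total variation of $f_n$ changes by $o(1)$. Then
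\[
f_n=\Delta^{-1}\dv\dv S_n'+\Delta^{-1}\dv b_n' .
\]
The first term tends to zero in measure, by the weak $(1,1)$ inequality for singular integrals. The second tends to zero in $L^1_{\rm loc}$, by compactness of the convolution operator. Since $f_n\ge-c_\chi\max\phi$ and $\int f_n\to0$, it follows that $f_n\to0$ in $L^1$.

Let $E$ be a ball with $\mathfrak m(\partial E)=0$. Approximating its indicator from both sides shows that $x_\#(\mu_n\res\{u_n\in E\})\to\mathfrak m(E)\Leb$ in total variation on bounded sets. By \eqref{eq:tilt}, this remains true when $\mu_n$ is weighted by the tangential Jacobian of $x$. By the area formula, the weighted measures have integer densities. So $\mathfrak m(E)$ is an integer, and $\mathfrak m$ is a sum of unit point masses. There are at most $Q$ of them, because $\{|x|<1,\ |u_n|<\Lambda\}$ lies in a ball of radius $1+o(1)$.
\end{proof}

\begin{prop}\label{prop:flat}
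Let $(\mu_n,u_n)$ be flat with $\nu_n\to\sum_{j=1}^q[\beta_j]$, and let $I_0=[0,1)^d$. There are maps $g_{n,j}\to\beta_j$ in $C^{1,1}(I_0)$ such that
\[
\Big|\nu_n-\sum_{j=1}^q[g_{n,j}]\Big|\big(I_0\times B_k(0,\Lambda)\big)\to0\qquad\text{for every }\Lambda .
\]
\end{prop}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. Let $\eta_n\to0$ sufficiently slowly. If $\beta$ occurs $q'$ times among the $\beta_j$, then $(\mu_n,(u_n-\beta)/\eta_n)$ is flat with limit $q'[0]$. Moreover, on bounded sets $\nu_n$ gives mass $o(1)$ to the region where $\min_j|u-\beta_j|\ge\eta_n$. So the induction hypothesis settles the case in which the $\beta_j$ are not all equal.

By the same rescaling, with $K_n=\eta_n^{-1/2}$, the remaining case reduces to the following claim.

\smallskip
\emph{Suppose $\nu_n\to q[0]$ with $q\ge1$. Let $\eps>0$ and $K_n\to\infty$. For large $n$ there are $g_1,\dots,g_q$ of $C^{1,1}(I_0)$ norm at most $K_n$ with
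$|\nu_n-\sum_j[g_j]|(I_0\times\overline B_k(0,2))\le C\eps$.}
\smallskip

We drop the index $n$. The symbol $o(\cdot)$ refers to $n\to\infty$ and is uniform over the cubes involved. Such a bound holds if it holds along every sequence of these cubes. Put $Z=\{|u|\le2\}$ and $\mathbf C(x,r)=B_d(x,r)\times\R^k$. Let $\chi=\chi(u)$ be a smooth cutoff, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$.

\medskip\noindent\textbf{Step 1. The cutoff region.}
By Lemma \ref{lem:limit}, the measure
\[
\varpi=x_\#\big((|u|+|\nabla u|^2)\,\mu\res\{|u|\le3\}\big)+\big|x_\#(\mu\res Z)-q\Leb\big|
\]
tends to zero on bounded sets. By the maximal inequality there are $\theta=\theta_n\to0$, $\Lambda_n\to\infty$ and $G\subset I_0$, with $\Leb(I_0\setminus G)\to0$, such that
\begin{equation}\label{eq:G}
\varpi(B_d(x,r))\le\theta r^d\qquad(x\in G,\ r\le\Lambda_n).
\end{equation}
We claim that, for the same $x$ and $r$,
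\begin{equation}\label{eq:shell}
\mu\big(\{1\le|u|\le2\}\cap\mathbf C(x,r)\big)\le2\theta r^{d+2}.
\end{equation}
Let $\psi=\psi(u)\in[0,1]$ be smooth, equal to $1$ on $\{1\le|u|\le2\}$ and supported in $\{1/2\le|u|\le3\}$. Put $\varsigma(r)=\int_{\mathbf C(x,r)}\psi^2d\mu$. By \eqref{eq:G}, $\mu(\{\psi>0\}\cap\mathbf C(x,r))\le2\theta r^d$. Thus $\varsigma(r)\le2\theta r^{d+2}$ for $r\ge1$. For $r<1$, apply H\"older's inequality and \eqref{eq:sobolev} to $\psi^2$ times a cutoff in $x$:
\[
\varsigma(r)\le C\theta^{1/d}r\int_{\mathbf C(x,2r)}\Big(\psi|\nabla\psi|+\frac{\psi^2}{r}\Big)d\mu
\le C\theta^{1/d}\big(\varsigma(2r)+\theta r^{d+2}\big).
\]
For small $\theta$ the bound on $\varsigma$ therefore passes from $2r$ to $r$. This proves \eqref{eq:shell}.

\medskip\noindent\textbf{Step 2. Active cubes.}
A half-open dyadic cube $I\subset I_0$ has center $x_I$ and side $r_I$. Call it \emph{active} if it is $I_0$ or has an active parent, it meets $G$, and some affine map $\ell_I:\R^d\to\R^k$ satisfies
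\begin{equation}\label{eq:active}
\int_{Z\cap\mathbf C(x_I,\sqrt d\,r_I)}|u-\ell_I(x)|\,d\mu\le r_I^{d+2}.
\end{equation}
For large $n$ the cube $I_0$ is active, with $\ell_{I_0}=0$. By \eqref{eq:G} and \eqref{eq:active}, the affine maps of an active cube $I$ and of its parent differ by at most $Cr_I^2$ on $I$. Summing over ancestors gives $|\ell_I(x_I)|+|D\ell_I|\le C$. It also gives, for each fixed $\Lambda\ge1$ and large $n$,
\begin{equation}\label{eq:growth}
\int_{Z\cap\mathbf C(x_I,\Lambda r_I)}|u-\ell_I|\,d\mu\le C(\Lambda r_I)^{d+2}.
\end{equation}
When $\Lambda r_I>1/2$, this last bound follows directly from \eqref{eq:G}.

\medskip\noindent\textbf{Step 3. Harmonic approximation.}
Let $I$ be active and $r=r_I$. Dilate $\R^D$ by $1/r$, mark the dilated objects by tildes, and put
\[
\tilde x=(x-x_I)/r,\qquad v=(u-\ell_I)/r^2,\qquad\langle v\rangle=(1+|v|^2)^{1/2}.
\]
We claim that, for each $\Lambda$,
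\begin{gather}
\int_{\{|\tilde x|<\Lambda,\ 1\le|u|\le2\}}\langle v\rangle\,d\tilde\mu=o(1),\label{eq:a}\\
\int_{\{|\tilde x|<\Lambda,\ |u|\le1\}}\Big(\langle v\rangle^{1+\frac1{2d-2}}+\frac{|\tilde\nabla v|^2}{\langle v\rangle^{1+1/d}}\Big)d\tilde\mu\le C_\Lambda .\label{eq:b}
\end{gather}
The first follows from \eqref{eq:shell}, since $\langle v\rangle\le C_\Lambda r^{-2}$ on $Z\cap\{|\tilde x|<\Lambda\}$.

Let $f\in C^2(\R^k)$ have bounded gradient, and let $\phi=\phi(\tilde x)$ be a test function. Then \eqref{eq:green} gives
\begin{equation}\label{eq:master}
\int\phi\chi\,D^2f(v)[\tilde\nabla v,\tilde\nabla v]\,d\tilde\mu=\int f(v)\chi\,\tilde\Delta_\M\phi\,d\tilde\mu+o(1).
\end{equation}
Indeed, the omitted terms are $\chi Df(v)\cdot\tilde\Delta_\M v$, $\ 2\tilde\nabla f(v)\cdot\tilde\nabla\chi$ and $f(v)\tilde\Delta_\M\chi$. In each of them the powers of $r$ cancel. On the support of $\phi$ they are bounded by a constant times $(\kappa_n/\delta_n+|\nabla u|+|\nabla u|^2)\mathbf 1_Z$, with the undilated gradient. Their integrals are $o(1)$ by \eqref{eq:G}.

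Take $f(v)=\sum_\alpha f_0(v_\alpha)$ with $f_0''(t)=(1+t^2)^{-(1+1/d)/2}$. This function has bounded gradient, and $D^2f\ge\langle v\rangle^{-1-1/d}I_k$. By \eqref{eq:growth} and \eqref{eq:master}, the integral of $\chi|\tilde\nabla v|^2\langle v\rangle^{-1-1/d}$ over bounded sets of $\tilde x$ is bounded.

Next apply \eqref{eq:sobolev} to $\phi\chi\langle v\rangle^{1-1/(2d)}$. The term containing $\tilde\nabla v$ is bounded by Cauchy--Schwarz, using the estimate just proved and \eqref{eq:growth}. The terms containing $\tilde\nabla\phi$ and the mean curvature are bounded by \eqref{eq:growth}. The term containing $\tilde\nabla\chi$ is at most a constant times
\[
r^{-1}\int_{\{1\le|u|\le2\}}|\phi||\nabla u|\,d\tilde\mu=O(\theta),
\]
by \eqref{eq:G}, \eqref{eq:shell} and Cauchy--Schwarz. This proves \eqref{eq:b}.

In particular $v$ is locally uniformly integrable for $\tilde\mu\res Z$. By \eqref{eq:tilt} and \eqref{eq:G}, $\tilde\Delta_\M\phi-\Delta\phi$ is bounded and tends to zero in measure on $Z$. Now use \eqref{eq:master} with linear $f$. It shows that every weak limit of $\tilde x_\#(v\,\tilde\mu\res Z)$, along any sequence of active cubes, is harmonic on $\R^d$. By \eqref{eq:growth} the limit is a polynomial of degree at most two with coefficients bounded by $C$.

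Also $\tilde x_\#(\tilde\mu\res Z)\to q\Leb$ in total variation on bounded sets. For each active $I$ choose a nearest such polynomial $q\tilde h$, in a metric for weak convergence, and put $h_I=\ell_I+r_I^2\tilde h(\tilde x)$. We may take $h_{I_0}=0$. Then $\Delta h_I=0$, $|D^2h_I|\le C$, and along every sequence of active cubes,
\begin{equation}\label{eq:weak}
\tilde x_\#\big(r_I^{-2}(u-h_I)\,\tilde\mu\res Z\big)\to0\quad\text{weakly}.
\end{equation}
Let $I,J$ be active, with $r_I/r_J$, $r_J/r_I$ and $|x_I-x_J|/r_I$ bounded. Subtract their relations \eqref{eq:weak}. Since polynomials of degree at most two form a finite-dimensional space,
\begin{equation}\label{eq:compare}
|D^i(h_I-h_J)|=o(r_I^{2-i})\quad\text{on }B_d(x_I,\Lambda r_I),\qquad i=0,1,2 .
\end{equation}

\medskip\noindent\textbf{Step 4. The central graph.}
Let $\Omega=B_d(0,4\sqrt d)$. For an integer $t\ge0$ put
\[
\rho(x)=\min\{r_I+|x-x_I|:\ I\text{ active},\ r_I\ge2^{-t}\}.
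\]
This function is positive and $1$-Lipschitz. Take a Whitney partition of unity $\{\psi_i\}$ on $\Omega$ with bounded overlap, where $\psi_i$ is supported in $B_d(x_i,\rho(x_i)/2)$, $x_i\in\Omega$, and $|D^j\psi_i|\le C\rho(x_i)^{-j}$ for $j\le2$. The cube attaining $\rho(x_i)$, or one of its ancestors, is an active cube $I_i$ of side comparable to $\rho(x_i)$ within distance $C\rho(x_i)$ of $x_i$.

By \eqref{eq:compare}, the map $g=\sum_i\psi_ih_{I_i}$ satisfies on $\Omega$
\begin{equation}\label{eq:center}
|D^2g|\le C,\qquad|\Delta g|=o(1),\qquad|g-h_I|=o(r_I^2)\ \text{ on }B_d(x_I,\Lambda r_I),
\end{equation}
for every active $I$ with $r_I\ge2^{-t}$. For the last bound, sum \eqref{eq:compare} over the ancestors of $I_i$ up to side $r_I$; this is a geometric series. All these bounds are uniform in $t$. Let $t\to\infty$ along a subsequence, with $n$ fixed. We obtain $g\in C^{1,1}(\Omega)$ satisfying \eqref{eq:center} for all active $I$.

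The case $I=I_0$ shows that $g\to0$ uniformly. Hence $|Dg|\le C$, and $D^2g\to0$ in $L^2_{\rm loc}(\Omega)$ by the interior estimate for the Laplacian.

\medskip\noindent\textbf{Step 5. The distance to the central graph is almost subharmonic.}
Define a distribution on $\Omega$ by
\[
T(\phi)=\int|u-g|\,\chi\,\Delta_\M\phi\,d\mu .
\]
Mollify $g$, approximate the norm by smooth convex $1$-Lipschitz functions, and apply \eqref{eq:green}. The Hessian term is nonnegative. So for $\phi\ge0$ we have $T(\phi)\ge-\int_Z\phi\,e\,d\mu$, where
\[
e=C\big(\|\Delta g\|_\infty+|P-P_0|+\kappa_n/\delta_n+|\nabla u|+|\nabla u|^2\big).
\]
Thus $T+x_\#(e\,\mu\res Z)$ is a nonnegative measure. The mass of $x_\#(e\,\mu\res Z)$ in $\Omega$ is $o(1)$, and $T(\phi)\to0$ for each fixed $\phi$. Therefore $T$ is a signed measure whose total variation tends to zero on compact subsets of $\Omega$. By the maximal inequality there is $G'\subset G$, with $\Leb(I_0\setminus G')\to0$, such that
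\begin{equation}\label{eq:Gprime}
|T|(B_d(x,r))+\int_{B_d(x,r)}|D^2g|=o(r^d)\qquad\text{uniformly for }x\in G',\ r\le1 .
\end{equation}

\medskip\noindent\textbf{Step 6. The sheets split on stopping cubes.}
A \emph{stopping cube} is an inactive cube with an active parent. Those that miss $G'$ have total volume $o(1)$. Consider a sequence of stopping cubes $I$ that meet $G'$, and write $r=r_I$. For these cubes \eqref{eq:active} fails for every affine map. Its failure for the zero map and \eqref{eq:G} give $r^2\le C\theta$, so $r\to0$.

Let $\ell$ be the first-order Taylor polynomial of $g$ at $x_I$, and now put $v=(u-\ell)/r^2$. By \eqref{eq:center} and \eqref{eq:Gprime}, $(g-\ell)/r^2\to0$ locally uniformly in $\tilde x$. So $v$ differs from four times the function of Step 3 for the parent of $I$ by a bounded affine function of $\tilde x$. Hence \eqref{eq:a} and \eqref{eq:b} hold for $v$. By \eqref{eq:weak} and \eqref{eq:center} for the parent, $\tilde x_\#(v\,\tilde\mu\res Z)\to0$ weakly. Moreover, by uniform integrability and \eqref{eq:Gprime},
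\[
\int_Z|v|\,(\Delta\phi)(\tilde x)\,d\tilde\mu=r^{-d}\,T(\phi\circ\tilde x)+o(1)=o(1).
\]
So every weak limit of $\tilde x_\#(|v|\,\tilde\mu\res Z)$ is a nonnegative harmonic function on $\R^d$, hence a constant. This constant is at most $C$ by \eqref{eq:a} and \eqref{eq:b}. It is at least $c>0$ because \eqref{eq:active} fails for $\ell$.

Divide each such $I$ into cubes $J$ of side $\lambda r_I$, with $\lambda$ dyadic, and write $Z_J=Z\cap(J\times\R^k)$. For fixed $\lambda$ and large $n$ we have shown, uniformly in $I$ and $J$,
\begin{equation}\label{eq:J}
\begin{gathered}
\frac{\mu(Z_J)}{\Leb(J)}=q+o(1),\qquad\frac1{\Leb(J)}\int_{Z_J}v\,d\mu=o(1),\\
c\le\frac1{\Leb(J)}\int_{Z_J}|v|\,d\mu\le C,\qquad\frac1{\Leb(J)}\int_{Z_J\cap\{|u|\ge1\}}\langle v\rangle\,d\mu=o(1),
\end{gathered}
\end{equation}
with $c,C$ independent of $\lambda$. Let $\lambda=\lambda_n\to0$ so slowly that \eqref{eq:J} persists, $\delta_n/\lambda\to0$, and $\lambda^{-2}=o(K_n)$.

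Project the measure integrated in \eqref{eq:b}, with $\Lambda=2\sqrt d$, to the variable $\tilde x$. Call $J$ \emph{good} if it contains a point where the maximal function of this measure is at most $1/\eps$. The other cubes fill at most a fraction $C\eps$ of $I$.

Take any sequence of good cubes, and translate and dilate $\R^D$ so that $J$ becomes $I_0$. With height function $v$, this is a flat sequence:
\begin{itemize}
\item Its parameters are $\delta'=\delta_nr/\lambda\to0$ and $\kappa'=\kappa_n\lambda r=o(\delta')$, and its affine map has slope $DA_n+\delta_nD\ell\to0$.
\item For each $\Lambda$, the set where the new horizontal variable and $v$ are bounded by $\Lambda$ eventually lies in $\{|u|\le1\}$, since $g\to0$ and $r\to0$. The energy of $v$ on it is at most $C_\Lambda\lambda^2/\eps\to0$, because $J$ is good.
\end{itemize}
Let $\sum_{j\le q'}[\beta_j']$ be a subsequential limit given by Lemma \ref{lem:limit}. Goodness and \eqref{eq:J} make $v$ uniformly integrable on $Z_J$ after this dilation. So \eqref{eq:J} yields
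\[
q'=q,\qquad\sum_j\beta_j'=0,\qquad c\le\sum_j|\beta_j'|\le C .
\]
The $\beta_j'$ are thus not all equal, and this case of the proposition has already been proved. (If $q=1$, it follows that there are no good cubes for large $n$.)

Consequently, for large $n$, every good $J$ carries maps $f_1^J,\dots,f_q^J$ with $|D^if_j^J|\le C(\lambda r)^{-i}$ for $i\le2$, such that
\begin{equation}\label{eq:match}
\Big|\nu-\sum_j[\ell+r^2f_j^J]\Big|\big(J\times\overline B_k(0,2)\big)\le\eps\,\Leb(J).
\end{equation}

\medskip\noindent\textbf{Step 7. Gluing.}
Let $\psi_J$ be a rescaled fixed cutoff, supported in the interior of $J$ and equal to $1$ on a fraction $1-\eps$ of $J$. Put
\[
g_j=g+\sum_{J\text{ good}}\psi_J\,(\ell+r^2f_j^J-g),
\]
where $\ell$ and $r$ belong to the stopping cube containing $J$. The supports are disjoint, so $\|g_j\|_{C^{1,1}}\le C_\eps\lambda^{-2}\le K_n$ for large $n$.

Let $A\subset I_0$ be the set of points in no stopping cube. Over an active cube $I$ we have $\int_{Z\cap(I\times\R^k)}|u-g|\,d\mu\le Cr_I^{d+2}$. Sum this over one generation, and let the generation tend to infinity. It follows that $u=g$ almost everywhere on $Z$ over $A$. Since $g_j=g$ on $A$, the error over $A$ is at most $\varpi(A)=o(1)$.

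Over the sets $\{\psi_J=1\}$ the total error is at most $\eps$, by \eqref{eq:match}. The rest of $I_0$ has volume at most $C\eps+o(1)$, and both measures have mass at most $C\eps+o(1)$ over it. This proves the claim and the proposition.
\end{proof}

\subsection{Proofs of Section 3}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
Suppose that $\mu_n\in\G(\kappa,V)$ violates the statement with $K=n$. We may assume that $\mu_n$ converges to an integral varifold $\mu_\infty$. At $\mu_\infty$-almost every $z$, the dilations of $\mu_\infty$ converge as varifolds to a plane with multiplicity $q$, where $1\le q\le Q$. Choose coordinates in which $z=0$ and this plane is $\R^d\times\{0\}$.

We claim that for every sufficiently small $r$, and all $n$ large depending on $r$, there are $g_1,\dots,g_q$ with $|Dg_j|\le1$, $\Lip Dg_j\le1/r$ and
\[
\Big|\mu_n-\sum_j[g_j]\Big|(B(z,r))\le\frac\eps V\,\mu_\infty(B(z,r)).
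\]
Otherwise choose violating pairs $(r_i,n_i)$ with $r_i\to0$, and with $n_i$ so large that the dilations of $\mu_{n_i}$ by $1/r_i$ converge to the plane with multiplicity $q$. For these dilations $\int(|y|+|\nabla y|^2)$ tends to zero on bounded sets. If $\delta_i\to0$ slowly, they form a flat sequence with $u=y/\delta_i$ and limit $q[0]$, and the mass of $B(0,1)\cap\{|u|\ge1\}$ tends to zero. Apply Proposition \ref{prop:flat}, rescaled to the cube $[-2,2)^d$. Multiplying the resulting maps by $\delta_i$ and by a cutoff in $x$, and undoing the dilation, gives a contradiction.

By the Vitali--Besicovitch covering theorem, finitely many disjoint balls as in the claim, with $\mu_\infty$-null boundaries, cover all but $\eps/2$ of the mass of $\mu_\infty$. Slightly smaller concentric balls cover all but $\eps$ of the mass of $\mu_n$ for large $n$. So the statement holds for all large $n$ with one value of $K$, a contradiction.
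\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Fix a small $\eps$ and apply Theorem \ref{thm:graphs}. Let $\lambda=\sum_i|\mu-\sum_j[g_{ij}]|\res B_i$, a measure of mass at most $\eps$. Here $o(1)$ refers to $\sigma\to0$ with $\eps$, and hence $K$, fixed. It is uniform in $\M$. Note that $K\le L$ for small $\sigma$, and $\sigma^2L^6\le a=o(\sigma)$. We discard four sets of points $z_0$.

\smallskip
(a) Discard the points outside $\bigcup_iB(z_i,r_i-1/K)$, which have mass at most $\eps$. For the others, $B(z_0,4R)$ lies in one ball $B_i$. We use its coordinates and call its maps $g_j$.

(b) Discard the points with $\lambda(B(z_0,4R))>\sqrt\eps R^d$. By Fubini's theorem and \eqref{eq:ahlfors} they have mass at most $C\sqrt\eps$. At each remaining point there is at least one map $g_j$, by the lower bound in \eqref{eq:ahlfors}.

(c) Tile $\R^d$ by cubes of side $LR$. On the $4R$-neighborhood of one cube, a difference $f$ of two of the maps is within $CKL^2R^2=o(a)$ of an affine map $\ell$. The set where $|\ell|<100R\|D\ell\|_{\rm op}$ fills at most a fraction $C/L$ of the cube. If $x_0$ is outside it, then $|\ell(x')-\ell(x)|\le|\ell(x)|/12$ for $x,x'\in B_d(x_0,4R)$. Thus (R1) holds after discarding mass at most $\eps+o(1)$.

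(d) Discard the points for which the bound
\begin{equation}\label{eq:localenergy}
\int_{B(z_0,4R)\cap\{|w_j|\le2b\}}|\nabla w_j|^2\,d\mu\le\frac{b^d}{L^3}
\end{equation}
fails for some $j$ and some $b\ge a$. It suffices to impose it for $b=2^ta$, $t\ge0$, with an extra factor $2^{-d}$. By Lemma \ref{lem:energy}, Fubini's theorem and Markov's inequality, the discarded mass is at most
\[
C_K\sum_{b=2^ta}\frac{b\,R^dL^3}{b^d}\le C_K\frac{R^dL^3}{a^{d-1}}=C_KL^{9-5d}=o(1).
\]

It remains to prove (R2) and (R3) at a surviving point. Let $\chi_0:\R^k\to[0,1]$ be smooth, equal to $1$ on $B_k(0,1/4)$ and supported in $B_k(0,1/2)$.

\smallskip
\emph{Proof of (R2).} Suppose that $z=(x,y)\in\M\cap B(z_0,3R)$ has
\[
b:=|w_j(z)|=\min_i|w_i(z)|>a .
\]
Put $\chi=\chi_0((w_j-w_j(z))/b)$. This function vanishes on all the graphs inside $B(z,R)$. Indeed, for $f=g_i-g_j$ we have $|f(x)|\le2|w_i(z)|$. So if $z'=(x',g_i(x'))\in B(z,R)$, then by (R1),
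\[
|w_j(z')-w_j(z)|=|f(x')-f(x)-w_i(z)|\ge\tfrac34|w_i(z)|-\tfrac18a>\tfrac12b .
\]
Hence $\int_{B(z,R)}\chi\,d\mu\le\sqrt\eps R^d$ by (b).

On the other hand, $\chi=1$ on $B(z,b/8)$, and $|w_j|\le2b$ on the support of $\chi$. By Cauchy--Schwarz and \eqref{eq:localenergy}, the last term of \eqref{eq:mono}, with $r=R$, has absolute value at most
\begin{equation}\label{eq:error}
CR+C\,\frac{b^{d/2-1}}{L^{3/2}}\int_{\min(b/8,R)}^R\rho^{-d/2}\,d\rho\le CR+CL^{-1/2}.
\end{equation}
Thus \eqref{eq:mono} gives $\omega_d\le\sqrt\eps+o(1)$, which is false for small $\eps$.

\smallskip
\emph{Proof of (R3).} Suppose that $z\in B(z_0,3R)$ lies on the graph of $g_j$ and that $d(z,\M)>C_0a$, where $C_0\ge1$. Apply \eqref{eq:mono} with $r=R$ and $\chi=\chi_0(w_j/a)$. The left side is at least $2^{-d}\omega_d-\sqrt\eps$, by (b). The last term is $o(1)$ as in \eqref{eq:error}, since $B(z,a)$ has no mass.

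For the remaining term, let $z'$ be in the support of $\chi$ and put $\rho=|z'-z|$. Taylor's formula gives $|Dw_j(z')(z'-z)|\le a+K\rho^2$. The singular values of $Dw_j$ are at least $1$. So the projection onto the $d$-plane $\ker Dw_j(z')$ differs from $P$ by at most $C|\nabla w_j|$, and
\[
|(I-P)(z'-z)|\le C\big(a+K\rho^2+\rho|\nabla w_j|\big).
\]
Only the range $C_0a\le\rho\le R$ contributes. By \eqref{eq:ahlfors} and \eqref{eq:localenergy}, this term is at most $C(C_0^{-2}+K^2R^2+L^{-3})$. This is a contradiction if $C_0$ is a large constant, independent of $\eps$.

\smallskip
The total discarded mass is at most $C\sqrt\eps+o(1)$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Proofs of Section 4}

\begin{proof}[Proof of Theorem \ref{thm:population}]
Use the coordinates of Definition \ref{def:regular}, and write $z=(x,y)$.

(1) By (R2), $|w_j(z)|\le a$ for some $j$. Consider the sheared cylinder
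\[
E=\{(x',y'):\ |x'-x|\le\sigma,\ |y'-y-Dg_j(x)(x'-x)|\le a\}.
\]
On $E$ we have $|w_j|\le2a+L\sigma^2\le3a$. By (R3), every point of $E$ is within $Ca$ of $\M$. By \eqref{eq:ahlfors}, the law of $X+a\zeta$, restricted to the event $|X-z|\le3\sigma$, therefore has density at least $ca^{d-D}$ on $E$.

The set $E$ is an affine image of a fixed cylinder, and its volume is a constant times $\sigma^da^{D-d}$. Equivalence of norms on $\mathcal P_m$ gives
\[
\Phi_z(p)\ge c\,\sigma^d\sup_{z'\in E}p\big((z'-z)/\sigma\big)^2 .
\]
Since $E\supset B(z,a/2)$ and $a/\sigma\ge\sigma$, the supremum is at least $p(0)^2$ and at least $c\sigma^{2m}\|p\|^2$.

(2) Number the maps so that $b_j=|w_j(z)|$ is nondecreasing in $j$. By (R3), $b_1\ge aL^2$. Define
\[
\ell_j(z')=\frac{w_j(z)\cdot\big(y'-g_j(x)-Dg_j(x)(x'-x)\big)}{b_j^2},\qquad
p\Big(\frac{z'-z}\sigma\Big)=\prod_{j=1}^q\ell_j(z')^{2^{j-1}} .
\]
Then $p\in\mathcal P_m$, $p(0)=1$ and $\|p\|\le C(\sigma/a)^m\le C\sigma^{-m}$.

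Suppose that $|X-z|\le R$ and $|\zeta|\le L$, and put $z'=X+a\zeta$. By (R2), $|w_j(z')|\le3aL$ for some $j$. By (R1), $|w_i(z')|\le2(b_i+b_j)$ for every $i$. Taylor's formula gives $b_i|\ell_i(z')|\le|w_i(z')|+a$. Therefore
\[
|\ell_j(z')|\le\frac{4aL}{b_j},\qquad|\ell_i(z')|\le\frac{5b_j}{b_1}\quad(i<j),\qquad|\ell_i(z')|\le5\quad(i>j).
\]
Since $\sum_{i<j}2^{i-1}<2^{j-1}$, the product has absolute value at most
\[
C(aL/b_1)^{2^{j-1}}\le C/L .
\]
By \eqref{eq:ahlfors}, $\bE e^{-|X-z|^2/(4\sigma^2)}\le C\sigma^d$. So this event contributes at most $C\sigma^dL^{-2}$ to $\Phi_z(p)$. Its complement contributes at most $C\|p\|^2e^{-L^2/8}$, which is smaller than every power of $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
The map $\sharp$ is bounded on $\mathcal P_{2m}$, uniformly for $a\le\sigma$. So each matrix entry of the quadratic form $\widehat\Phi_z$ is an average of independent terms that are bounded by $C$ and are $(C/\sigma)$-Lipschitz in $z$. Put $t=\sigma^{d+2m+1}$, so that $Nt^2\ge1/\sigma$. By Hoeffding's inequality, an entry at a fixed $z$ deviates from its mean by more than $ct$ with probability at most $2e^{-c'/\sigma}$. A union bound over the entries and over a net of mesh $c\sigma t$, whose size is polynomial in $1/\sigma$, finishes the proof.
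\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:regular}, the new point $X$ is $\sigma$-regular with probability $1-o(1)$. Assume this and the event of Lemma \ref{lem:sample}, and let $z\in B(X,R)$.

If $z\in\M$, Theorem \ref{thm:population}(1) gives $\widehat\Phi_z(p)\ge c\sigma^dp(0)^2$ for all $p$, so $z\in\hM$. If $d(z,\M)>2aL^2$, the polynomial of Theorem \ref{thm:population}(2) has
\[
\widehat\Phi_z(p)\le C\sigma^d(L^{-2}+\sigma)<\sigma^dL^{-1},
\]
so $z\notin\hM$. This proves the first assertion. Since $X\in\hM$, we have $|F(Y)-X|\le2|\xi|$, which is less than $R$ with probability $1-o(1)$. The second assertion follows.
\end{proof}

\subsection{Proofs of Section 5}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
We work in $\R^d\times\R$ and put $h=\sigma^{1+\eta}$. Fix a thin smooth convex body in $B(0,1/2)\cap\{y\le0\}$ whose boundary $S$ contains an open flat disc $U\times\{0\}$. Choose it so that a smaller concentric disc $U'$ has volume at least $0.4\Vol(S)$. For small $|t|$, the parallel hypersurface $S_t$ at signed distance $t$ is smooth, has bounded curvature, and contains $U\times\{t\}$. Implicit constants may depend on $n$ and $\gamma$, but the bounds $\kappa$ and $V$ will not depend on $n$.

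\medskip\noindent\textbf{The case $d=2$.}
Choose $\eta$ with $2(1+\eta)<\gamma$. Let $\psi\in C_c^\infty((0,1)^2)$ be positive on $95\%$ of the square. Let $\mathcal F$ be a finite-dimensional space of polynomial multiples of $\psi$, with the $C^2$ norm. Take its dimension larger than the number of monomials of degree at most $n$ in three variables.

By the Borsuk--Ulam theorem, there is $f\in\mathcal F$ of norm one such that the area measures of the graphs of $h^2f(x/h)$ and $-h^2f(x/h)$ over $[0,h]^2$ have the same moments up to degree $n$. By compactness of the unit sphere of $\mathcal F$, we have $|f|\ge c_n>0$ on $90\%$ of the square.

In each square of the grid of mesh $h$ contained in $U'$, replace $S$ by the first graph to get $\M_0$, and by the second to get $\M_1$. The curvature and volume are bounded, and (i) holds. Couple the two graphs by reflection. With probability at least $0.36-o(1)$, we have $|X_0-X_1|\le2h^2$ and $d(X_0,\M_1)\ge c_nh^2$. This gives (ii).

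\medskip\noindent\textbf{The case $d\ge3$.}
Choose an integer $q\ge8$ and $\eta>0$ with
\[
(1+\eta)\frac d{d-1}\Big(1+\frac4q\Big)<\gamma,
\]
and put $s=h^{d/(d-1)}$ and $\eps=s^{4/q}$. Then $s^{d-1}=h^d$, $s=o(h)$ and $\sigma^\gamma=o(s\eps)$. Let $\psi\in C_c^\infty(U)$ take values in $[0,1]$ and equal $1$ on $U'$.

A \emph{block} is a cube of the grid of mesh $(n+1)h$ that meets the support of $\psi$. It consists of $(n+1)^d$ cells of side $h$, with centers $x_i$. When working in a block, we place the origin of $x$ at its corner. The \emph{block moments} of a hypersurface are
\begin{equation}\label{eq:moments}
s^{-d}\int(x/h)^\alpha(y/s)^j\,d\mu,\qquad\alpha\in\{0,\dots,n\}^d,\quad0\le j\le n,
\end{equation}
where the integral is over the part with $x$ in the block and $|y|\le h$.

\smallskip
\emph{The necks.} The catenoid in $\R^{d+1}$ is the smooth minimal hypersurface
\[
\mathcal C=\{(x,y):\ |x|\ge1,\ |y|=\varphi(|x|)\},\qquad\varphi(\rho)=\int_1^\rho\frac{dr}{\sqrt{r^{2d-2}-1}} .
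\]
Since $d\ge3$, the limit $b=\varphi(\infty)$ is finite, and the $i$-th derivative of $b-\varphi$ is $O(\rho^{2-d-i})$ at infinity.

Start from $S_{sb}\cup S_{-sb}$. In each cell, replace the two discs of radius $h/4$ around $x_i$ by $s\mathcal C$, centered at $x_i$ and cut off to the two planes in $h/8\le|x-x_i|\le h/4$. In this annulus the second derivatives are at most $C_ds^{d-1}h^{-d}=C_d$. So the mean curvature is bounded in terms of $d$.

\smallskip
\emph{Perturbing the necks.} Let $\mathbf n$ be a unit normal field of $\mathcal C$. Its vertical component $\mathbf n_y$ vanishes only on the waist, so the functions $jy^{j-1}\mathbf n_y$, $1\le j\le n$, are linearly independent. Choose $f_1,\dots,f_n\in C_c^\infty(\mathcal C)$ with
\[
\int_{\mathcal C}jy^{j-1}\mathbf n_yf_l=\delta_{jl},\qquad1\le j,l\le n .
\]
Choose also a nonzero $f_0\in C_c^\infty(B_d(0,1))$ with $\|f_0\|_{C^2}\le1$, orthogonal to all polynomials of degree at most $dn$.

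In cell $i$ we use parameters with $|\tau_{i0}-s^2|\le s^2/2$ and $|\tau_{il}|\le s^2/2$ for $1\le l\le n$. We make two changes:
\begin{itemize}
\item before scaling by $s$, displace $\mathcal C$ by $\sum_{l\ge1}\tau_{il}f_l\,\mathbf n$;
\item on the flat upper sheet, add the bump $s\sqrt{\tau_{i0}}\,f_0((x-x_i')/s)$, where $x_i'=x_i+\frac h3e_1$.
\end{itemize}
The first change creates mean curvature $O(s)$, and the bump has second derivatives at most $2$. So for small $\sigma$ the resulting hypersurface $\mathcal N_\tau$ is smooth and embedded. Its mean curvature is bounded in terms of $d$, and its volume is $2\Vol(S)+o(1)$.

Let $\Psi_{\alpha j}(\tau)$ be the moments \eqref{eq:moments} of $\mathcal N_\tau$ in one block. There are as many moments as parameters in the block. We claim that, uniformly in $\tau$ as $\sigma\to0$,
\begin{equation}\label{eq:jacobian}
\frac{\partial\Psi_{\alpha j}}{\partial\tau_{il}}\to(x_i/h)^\alpha\delta_{jl}\quad(l\ge1),\qquad
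\frac{\partial\Psi_{\alpha j}}{\partial\tau_{i0}}\to(x_i'/h)^\alpha c_j,
\end{equation}
where the $c_j$ are constants and $c_0=\frac12\int|Df_0|^2>0$. Note that $x_i/h$ and $x_i'/h$ do not depend on $\sigma$.

The first limit is the first variation of $\int y^j$ on the minimal hypersurface $\mathcal C$, together with $s/h\to0$. It vanishes for $j=0$. For the second, the bump contributes $J(\sqrt{\tau_{i0}})$, where
\[
J(t)=\int_{B_d(0,1)}\Big(\frac{x_i'+sx}{h}\Big)^\alpha(b+tf_0)^j\sqrt{1+t^2|Df_0|^2}\,dx .
\]
The orthogonality of $f_0$ gives $J'(0)=0$. So the derivative in $\tau_{i0}$ is $\frac12J''(0)+O(s)$, which proves \eqref{eq:jacobian}.

The limiting matrix in \eqref{eq:jacobian} is block triangular. Its diagonal blocks are nonzero multiples of tensor products of Vandermonde matrices, so it is invertible. Let $\tau^*$ be the center of the parameter box. Since the convergence is uniform on this box, the contraction mapping theorem shows that
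\begin{equation}\label{eq:onto}
\text{the image of $\Psi$ contains the ball of radius $cs^2$ around $\Psi(\tau^*)$},
\end{equation}
with $c>0$ independent of $\sigma$.

\smallskip
\emph{The displaced sheets.} Let $T_q$ be the Chebyshev polynomial of degree $q$. Let $t_1^0<\dots<t_q^0$ be the roots of $T_q=1/2$, and let $t_1^1<\dots<t_q^1$ be the roots of $T_q=-1/2$. These are disjoint subsets of $(-1,1)$. By Newton's identities they have equal power sums up to degree $q-1$.

For $\iota\in\{0,1\}$ and $1\le l\le q$, take the parallel hypersurface $S_{2sb+ls^5}$ and raise its flat part by $s\eps\,t_l^\iota\psi(x)$. Let $\mathcal S_\iota$ be the union of these $q$ hypersurfaces. They are disjoint from each other and from $\mathcal N_\tau$, and they have bounded curvature.

Over a point $x$ of a block, the $l$-th sheet contributes $s^{-d}(x/h)^\alpha\big(G(t_l^\iota)+O(s^4)\big)\,dx$ to \eqref{eq:moments}, where
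\[
G(t)=(2b+\eps t\psi)^j\sqrt{1+s^2\eps^2t^2|D\psi|^2}.
\]
The $q$-th derivative of $G$ is $O(\eps^q)=O(s^4)$ on $[-1,1]$. By the equality of the power sums, the block moments of $\mathcal S_0$ and $\mathcal S_1$ therefore differ by
\[
O(s^{-d}h^ds^4)=O(s^3).
\]
By \eqref{eq:onto}, we can choose $\tau$, block by block, to cancel this difference exactly. Put
\[
\M_0=\mathcal N_{\tau^*}\cup\mathcal S_0,\qquad\M_1=\mathcal N_\tau\cup\mathcal S_1 .
\]
They belong to $\G(\kappa,V)$ with $\kappa=\kappa(d)$ and $V=(q+3)\Vol(S)$. They have the same block moments and coincide outside the regions used in \eqref{eq:moments}. This is (i).

Finally, couple points of the $l$-th sheets of $\mathcal S_0$ and $\mathcal S_1$ that lie over the same $x\in U'$. This event has probability at least $0.4\,q/(q+2)-o(1)\ge0.3$. On it, $|X_0-X_1|\le2s\eps\le\sigma/2$. Also $d(X_0,\M_1)\ge c_qs\eps>2\sigma^\gamma$, because the two sets of roots are disjoint and $s^5=o(s\eps)$. This is (ii).
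\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\kappa,V,\eta$ from Theorem \ref{thm:pairs}. Given $B$, choose $n$ with $\eta(n+1)>B$ and apply Lemma \ref{lem:twopoint}.
\end{proof}

\end{document}
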